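\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\C}{\mathbb{C}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Aff}{\mathrm{A}}
\newcommand{\eqd}{\stackrel{\rm d}{=}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{\textbf{\Large A second-moment proof of the characterization\\
of the complex Cauchy family}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Kato and McCullagh showed that a distribution on $\C^p$ giving no mass to complex hyperplanes is Cauchy if and only if each of its projective images is also an affine image.
A short and elementary proof of this theorem is given.
The distribution is represented by a bounded vector of homogeneous coordinates, which is then standardized by its matrix of second moments.
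Neither the theory of compact groups nor the uniqueness of Haar measure is needed.
\vspace{0.3cm}

\noindent \textbf{Keywords:} Cauchy distribution; Cram\'er--Wold theorem; projective transformation.
\end{abstract}

\section{Introduction}

Several Cauchy families can be recognized by their behaviour under a group of transformations.
\citet{kni76a} characterized the Cauchy type on the real line by its invariance under M\"obius maps, and \citet{phi} gave another proof based on the tangent of a uniform angle.
\citet{kni76b} treated projective maps of $\mathbb{R}^p$, and \citet{dun87} gave an elementary proof of their result.
\citet{kat} obtained the corresponding theorem on $\C^p$.
Their proof, which they model on that of Dunau and S\'enateur, shows that the stabilizer of the distribution is compact, conjugates it into the unitary group, shows that it acts transitively, and appeals to the uniqueness of Haar measure.

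This paper proves the theorem of \citet{kat} by a different route.
The standard Cauchy distribution on $\C^p$ is
\begin{equation}
\gamma(dz)=\pi^{-p}\,\Gamma(p+1)\,(1+\|z\|^2)^{-(p+1)}\,dz, \label{eq:gamma}
\end{equation}
with $dz$ Lebesgue measure, and its images under invertible complex affine maps are the Cauchy distributions.
The idea is to write a distribution that gives no mass to hyperplanes as the law of $(Y_1,\ldots,Y_p)'/Y_{p+1}$, where $Y$ is bounded and inherits the symmetries of the distribution.
If every projective image is an affine image, then all linear forms in $Y$ have the same law up to scale.
The scale can be read off from the variance, so a linear change of coordinates makes $Y$ spherical.

Beyond linear algebra and Fubini's theorem, the only result used is that of \citet{cra}: two random vectors in a finite-dimensional real vector space have the same law if their images under each real linear form have the same law.
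Section 2 fixes the notation, and Section 3 contains the theorem and its proof.
Section 4 compares the argument with earlier work and gives the sources of its ingredients.

\section{Projective transformations}

Put $n=p+1$.
For $z\in\C^p$, and for $y\in\C^n$ with $y_n\neq0$, write
$$
\hat z=(z_1,\ldots,z_p,1)'\in\C^n, \qquad [y]=(y_1,\ldots,y_p)'/y_n\in\C^p .
$$
A matrix $g\in\GL(n,\C)$ acts by
$$
M_g(z)=[g\hat z]=\frac{Bz+b}{cz+d}, \qquad g=\begin{pmatrix} B & b\\ c & d\end{pmatrix},
$$
and its nonzero scalar multiples act in the same way.
The affine maps come from the subgroup $\Aff(n,\C)$ of matrices whose last row is $(0,\ldots,0,d)$.

Call a probability measure $\mu$ on $\C^p$ \emph{proper} if $\mu(\{z\,;\,cz+d=0\})=0$ whenever $(c,d)\neq0$.
For $Z\sim\mu$, this says that $t\hat Z\neq0$ almost surely for each nonzero row vector $t$.
In that case $M_g(Z)$ is defined almost surely, and its law $g\cdot\mu$ is again proper.
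Also $g\cdot(h\cdot\mu)=(gh)\cdot\mu$, and $[Y]\sim\mu$ implies $[gY]\sim g\cdot\mu$.
The measure $\gamma$ is proper because it has a density.

Throughout, $\eqd$ denotes equality in law and $^*$ the conjugate transpose.
The median of a real random variable $\xi$ means $\operatorname{med}\xi=\min\{r\,;\,P(\xi\le r)\ge1/2\}$.

\section{The theorem and its proof}

\begin{thm}[\citealp{kat}] \label{thm:main}
A proper probability measure $\mu$ on $\C^p$ is a Cauchy distribution if and only if, for every $g\in\GL(n,\C)$, there is an $a\in\Aff(n,\C)$ with $g\cdot\mu=a\cdot\mu$.
\end{thm}

\begin{proof}
\noindent [Existence]
Let $G$ have density $\pi^{-n}e^{-\|x\|^2}$ on $\C^n$, so that $uG\eqd G$ for every unitary $u$.
The first lemma serves both halves of the proof.

\begin{lem} \label{lem:spherical}
Let $V$ be a random vector in $\C^n$ such that $V_n\neq0$ almost surely and $sV\eqd V_n$ for every unit row vector $s$.
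Then $[V]\sim\gamma$.
In particular, $[G]\sim\gamma$.
\end{lem}

\begin{proof}
The variable $|G_n|^2$ is standard exponential, and given $|G_n|^2=r$ the vector $[G]$ has density $(r/\pi)^pe^{-r\|z\|^2}$.
Integrating against $e^{-r}dr$ gives (\ref{eq:gamma}), so $[G]\sim\gamma$.

Take $G$ independent of $V$.
For every unit row vector $s$,
$$
\Re(\|G\|\,sV)\eqd\Re(G^*V)=\Re(V^*G)\eqd\Re(\|V\|\,sG),
$$
by conditioning on $G$ in the first step and on $V$ in the last.
The Cram\'er--Wold theorem gives $\|G\|V\eqd\|V\|G$, and hence $[V]\eqd[G]$.
\end{proof}

Gram--Schmidt applied to the rows of $h\in\GL(n,\C)$, starting from the last, gives $h=au$ with $a$ upper triangular and $u$ unitary.
Then $a\in\Aff(n,\C)$ and $hG\eqd aG$, so that
\begin{equation}
h\cdot\gamma=a\cdot\gamma \ \mbox{ is a Cauchy distribution.} \label{eq:closed}
\end{equation}
If $\mu=\alpha\cdot\gamma$ with $\alpha\in\Aff(n,\C)$, the choice $h=g\alpha$ gives $g\cdot\mu=a\cdot\gamma=(a\alpha^{-1})\cdot\mu$.
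\vspace{0.4cm}

\noindent [Uniqueness]
Let $K=\{k\in\GL(n,\C)\,;\,k\cdot\mu=\mu,\ |\det k|=1\}$.
This set contains the scalar matrices $e^{i\theta}I$.

\begin{lem} \label{lem:lift}
For any proper $\mu$ there is a bounded random vector $Y$ in $\C^n$ such that $Y_n\neq0$ almost surely, $[Y]\sim\mu$, and $kY\eqd Y$ for every $k\in K$.
\end{lem}

\begin{proof}
Draw $Z_0,\ldots,Z_n$ independently from $\mu$.
Since $\mu$ is proper, each $\hat Z_j$ almost surely avoids the span of any $n-1$ of the others.
Hence there is a unique matrix $T$ whose columns are multiples of $\hat Z_1,\ldots,\hat Z_n$, in this order, and add up to $\hat Z_0$; moreover $T$ is invertible.
Measure the length of $x\in\C^n$ in this random basis, and take the median:
$$
W_T(x)=|\det T|^{1/n}\,\|T^{-1}x\|, \qquad N(x)=\operatorname{med}W_T(x).
$$
The function $N$ is finite, and it is Borel because $N(x)\le r$ means $P\{W_T(x)\le r\}\ge1/2$.
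For $\lambda\in\C$ and $k\in K$ it satisfies
\begin{equation}
N(\lambda x)=|\lambda|N(x), \qquad N(x)\ge\delta\|x\|, \qquad N(kx)=N(x), \label{eq:gauge}
\end{equation}
with a constant $\delta>0$.
The first property is clear.
The second follows from $\|x\|\le\|T\|\,\|T^{-1}x\|$, with $\delta=\operatorname{med}(|\det T|^{1/n}/\|T\|)$ and $\|T\|$ the operator norm.
For the third, the sample $M_k(Z_0),\ldots,M_k(Z_n)$ has the same law as the original one, and the matrix built from it is $kT/(k\hat Z_0)_n$.
As $W_T$ is unaffected by rescaling $T$, we get $W_T(kx)\eqd W_{kT}(kx)=W_T(x)$.

Now let $Z\sim\mu$, let $\omega$ be uniform on the unit circle and independent of $Z$, and put
$$
Y=\omega\hat Z/N(\hat Z).
$$
Then $Y_n\neq0$, $[Y]=Z$ and $\|Y\|\le1/\delta$.
For $k\in K$, write $k\hat Z=\rho\hat X$, where $X=M_k(Z)\sim\mu$ and $\rho=(k\hat Z)_n\neq0$ almost surely.
By (\ref{eq:gauge}),
$$
kY=\frac{\omega\,k\hat Z}{N(k\hat Z)}=\frac{\omega\rho}{|\rho|}\,\frac{\hat X}{N(\hat X)}\eqd Y,
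$$
since $\omega\rho/|\rho|$ is uniform on the circle and independent of $Z$.
\end{proof}

Assume that every $g\cdot\mu$ is an affine image of $\mu$, and take $Y$ from Lemma \ref{lem:lift}.
Given a nonzero row vector $t$, choose $g\in\GL(n,\C)$ with last row $t$, and then $a\in\Aff(n,\C)$ with $g\cdot\mu=a\cdot\mu$.
Rescale $a$ so that $|\det a|=|\det g|$.
Then $k=a^{-1}g$ lies in $K$.
If $(0,\ldots,0,d)$ is the last row of $a$, then $d\neq0$ and
$$
tY=(akY)_n=d\,(kY)_n\eqd d\,Y_n\eqd|d|\,Y_n,
$$
the last step because $e^{i\theta}I\in K$.
Taking second moments gives $|d|^2=t\Sigma t^*$, where $\Sigma=E(YY^*)/E|Y_n|^2$.
Thus $\Sigma$ is positive definite, and
$$
tY\eqd(t\Sigma t^*)^{1/2}\,Y_n \qquad\mbox{for every } t\neq0 .
$$
So $V=\Sigma^{-1/2}Y$ satisfies $sV\eqd Y_n$ for every unit row vector $s$, and Lemma \ref{lem:spherical} gives $[V]\sim\gamma$.
Therefore $\mu=\Sigma^{1/2}\cdot\gamma$, which is a Cauchy distribution by (\ref{eq:closed}).
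\end{proof}

\section{Relationships with existing proofs}

The existence half is the argument of \citet{kat}, except that the standard representation by a Gaussian ratio replaces their calculation in polar coordinates.
The difference lies in the uniqueness half.
They prove that $K$ is compact, by singular value decompositions and a passage to the limit along a subsequence.
They then quote the conjugacy of the maximal compact subgroups of $\GL(n,\C)$, factorize the unitary group to obtain transitivity on points, and use the uniqueness of the invariant probability measure on a compact homogeneous space.
Here the limiting argument gives way to an explicit formula for $Y$.
The other three steps give way to one variance calculation and the Cram\'er--Wold step in Lemma \ref{lem:spherical}.
The structure of $K$ is a by-product: Lemma \ref{lem:lift} gives $k\Sigma k^*=\Sigma$, so $\Sigma^{-1/2}K\Sigma^{1/2}$ consists of unitary matrices.

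The ingredients have precedents.
That $n+1$ points in general position determine a projective coordinate system is classical.
Coordinate systems built from sample points were used to obtain affine invariance by \citet{chau} and \citet{chak}.
Random vectors whose linear forms all have one law up to scale were studied by \citet{eat}; see also \citet{kol}.
It is a familiar observation in that subject that finite variance forces the scale to be a Euclidean norm.
The exchange of two independent spherical vectors in Lemma \ref{lem:spherical} is also a standard device.
The contribution of this paper is the bounded vector of Lemma \ref{lem:lift}, which brings the second-moment argument to bear on a distribution for which no moments are assumed.

Finally, the proof applies over $\mathbb{R}$ if unitary matrices are replaced by orthogonal ones, $\omega$ by a random sign, and $G$ by a standard normal vector in $\mathbb{R}^{p+1}$.
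The law of $[G]$ is then the multivariate $t$-distribution with one degree of freedom, and it takes the place of $\gamma$.
This gives the characterization of \citet{kni76b} and \citet{dun87} for distributions on $\mathbb{R}^p$ that give no mass to hyperplanes.

\end{document}
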